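# An ℓᵖ clock for slowly converging stochastic games with a constant limit value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliu-Barton [8] showed that, in absorbing games, a natural family of asymptotically optimal strategies generates the same limit state process for all evaluations $\theta$, when time is measured by the cumulated weight. We ask whether exactly optimal play follows that clock.

Consider a finite stochastic game whose limit value $v$ does not depend on the initial state, and in which $v_\lambda=v+c\lambda^s+o(\lambda^s)$ with $c\neq0$ and $s<1$. Put $p=1/(1-s)$. For nonincreasing evaluations with $\max_m\theta_m=o(\|\theta\|_p)$, we prove that
$$v_\theta=v+p^{1/p}c\,\|\theta\|_p+o(\|\theta\|_p).$$
We construct $o(\|\theta\|_p)$-optimal Markov strategies which earn this correction at a constant rate in the clock $\sum\theta_m^p$. With two states, monotonicity is not needed, every optimal pair has this property, and the state process has an explicit limit in the new clock. Every rational $p>1$ occurs.

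Finally, in any finite stochastic game whose exponent $s$ is finite and not an integer, no choice of optimal strategies has an evaluation-independent limit with generators $A/(1-t)$ in the usual clock.

**Contents.** 1. Introduction. 2. Stochastic games. 3. Proofs.

## 1 Introduction

**Model.** A stochastic game (Shapley [10]) consists of finite sets $K=\{1,\dots,n\}$, $I$ and $J$, a reward function $g:K\times I\times J\to\mathbb R$, and a transition function $q:K\times I\times J\to\Delta(K)$. At stage $m$ the players know the past play and the state $k_m$, and simultaneously select actions $i_m$ and $j_m$. Player 2 pays $g_m:=g(k_m,i_m,j_m)$ to Player 1, and the next state is drawn from $q(\cdot\,|\,k_m,i_m,j_m)$.

An *evaluation* is a sequence $\theta=(\theta_m)_{m\ge1}$ of nonnegative weights with sum 1. The game with payoff $\mathbb E\sum_m\theta_mg_m$ and initial state $k$ has a value $v^k_\theta$. We write $v_\lambda$ when $\theta_m=\lambda(1-\lambda)^{m-1}$, and $v_T$ when $\theta$ is uniform on the first $T$ stages. We set $\|\theta\|:=\max_m\theta_m$ and $\|\theta\|_p:=(\sum_m\theta_m^p)^{1/p}$.

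**Selected past results.** Bewley and Kohlberg [1] proved that $v_\lambda$ has a Puiseux expansion at 0, and that $v_\lambda$ and $v_T$ have a common limit $v$. In [2] they approximated $v_T$ by a sum of fractional powers of $1/T$, up to $O(\ln T/T)$. By Mertens and Neyman [6] and Neyman and Sorin [7], $v_\theta$ tends to $v$ along nonincreasing evaluations with $\|\theta\|\to0$.

Ziliotto [15] bounded $v_\theta-v$ in terms of the first exponent $s$ in the expansion of $v_\lambda-v$, which he called the *order* of the game. In [16] he proved that, for nonincreasing evaluations, it is asymptotically optimal to play at stage $m$ as in the game with discount factor $\theta_m/\sum_{l\ge m}\theta_l$. We call these the *hazard-rate strategies*.

**The constant-payoff property.** Sorin, Venel and Vigeral [13] conjectured that suitable almost optimal strategies earn the limit value at a constant rate, the date of stage $M$ being $\sum_{m\le M}\theta_m$. For discounted games this was proved by Sorin and Vigeral [14] in the absorbing case and by Catoni, Oliu-Barton and Ziliotto [4] in general. Ragel and Ziliotto [9] obtained it with Markov strategies in $T$-stage games.

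Oliu-Barton [8] treats general evaluations by showing that, under the hazard-rate strategies, the limit law of the state at date $t$ does not depend on the evaluation. He does so for absorbing games, and for games whose discounted optimal transition matrices are *critical*, that is, equal to $\mathrm{Id}+\lambda A+o(\lambda)$. In the critical case the limit is the Markov process with generators $A/(1-t)$.

The hazard-rate strategies are only asymptotically optimal, so this leaves two questions. Does optimal play also have a limit which is independent of the evaluation? And at which dates is the remainder $v_\theta-v$ earned? To our knowledge neither question has been considered.

**Main results.** Suppose that $v$ is the same in all states and that $s<1$. For nonincreasing evaluations with $\|\theta\|=o(\|\theta\|_p)$, where $p=1/(1-s)$, we show that $v_\theta-v$ is asymptotically an explicit multiple of $\|\theta\|_p$. We modify the hazard-rate strategies so that they are optimal to this order, and we prove that they earn the correction at a constant rate in the clock $\sum\theta_m^p$ (Theorem 2.2).

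The same constant-rate property holds for every optimal pair in the discounted game, and for every optimal pair in two-state games, where we also find the limit state process (Theorem 2.4). With more states and other nonincreasing evaluations, we obtain it for exactly optimal pairs only on average over a small perturbation of the weights.

In these games the answer to the first question is negative. A related obstruction holds in every finite game: if the order is finite and not an integer, optimal play cannot have an evaluation-independent limit with generators $A/(1-t)$ (Theorem 2.5 and Corollary 2.6).

## 2 Stochastic games

We denote the maximum norm of $\mathbb R^n$ by $|\cdot|$, and write coordinates as superscripts.

### 2.1 Strategies

A *strategy* assigns a mixed action to each finite history. It is *Markov* if it depends only on the stage and the current state, and *stationary* if it depends only on the current state. A pair $(\sigma,\tau)$ and an initial state $k$ induce a probability $\mathbb P^k_{\sigma,\tau}$ on plays, with expectation $\mathbb E^k_{\sigma,\tau}$. A strategy is *$\delta$-optimal* for $(\theta,k)$ if it guarantees $v^k_\theta$ up to $\delta$, and *optimal* if $\delta=0$.

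For $\alpha\ge0$ and $U\in\mathbb R^n$, define
$$B^k(\alpha,U):=\Big(\alpha g(k,i,j)+\sum_{k'}q(k'|k,i,j)U^{k'}\Big)_{i,j},\qquad \Psi^k(\alpha,U):=\operatorname{val}B^k(\alpha,U).$$
Shapley's equation reads $v_\lambda=\Psi(\lambda,(1-\lambda)v_\lambda)$. For each $\lambda\in(0,1]$ we fix stationary strategies $x_\lambda,y_\lambda$ whose components are optimal in the games $B^k(\lambda,(1-\lambda)v_\lambda)$.

### 2.2 The order of the game

If $v_\lambda=v$ for all small $\lambda$, the order is $s=\infty$. Otherwise, by [1], there are a rational $s>0$ and a vector $c\ne0$ such that
$$v_\lambda=v+c\lambda^s+o(\lambda^s).$$
We will use the following condition.

- **(C)** The coordinates of $v$ are all equal, and $s<1$.

When $v$ is constant, $s<1$ is the case in which the ergodic equation $\Psi(1,h)=h+v$ has no solution. Under (C) we put
$$p:=\frac1{1-s},\qquad \kappa:=p^{1/p}c,\qquad \varepsilon(\theta):=\frac{\|\theta\|}{\|\theta\|_p}.$$
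The ratio $\varepsilon(\theta)$ tends to 0 for $T$-stage evaluations as $T\to\infty$, and for discounted evaluations as $\lambda\to0$.

### 2.3 The clocks and the cumulated payoffs

Set
$$\rho_m:=\Big(\sum_{l\ge m}\theta_l^p\Big)^{1/p},\qquad t_m:=1-(\rho_m/\rho_1)^p .$$
Thus $\rho_1=\|\theta\|_p$, and $t_m$ is the date at which stage $m$ begins in the *$p$-clock*. The stage played at date $t\in[0,1)$ is
$$\varphi_p(\theta,t):=\min\{M\ge1:\ t_{M+1}\ge t\}.$$
Taking the exponent 1 instead of $p$ gives the usual clock $\varphi_1$.

The *cumulated excess payoff* before stage $M$ is
$$e^k_\theta(\sigma,\tau;M):=\mathbb E^k_{\sigma,\tau}\sum_{m<M}\theta_m(g_m-v^k).$$

**A family of Markov strategies.** For a nonincreasing $\theta$, let $\mu_m:=1-\rho_{m+1}/\rho_m$, with $\mu_m:=1$ if $\rho_m=0$. Define
$$(\sigma^\theta_m,\tau^\theta_m):=(x_{\mu_m},y_{\mu_m}),\qquad m\ge1. \tag{2.1}$$
With the exponent 1 instead of $p$, these would be the hazard-rate strategies. For the $\lambda$-discounted evaluation, $\mu_m=\lambda$.

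### 2.4 Universal limits

**Definition 2.1.** Optimal play has the *universal limit* $(P_t)_{t\in(0,1)}$ if one can select an optimal pair $(\sigma,\tau)$ for each nonincreasing $\theta$ and each $k$, in such a way that
$$\lim_{\|\theta\|\to0}\mathbb P^k_{\sigma,\tau}\big(k_{\varphi_1(\theta,t)}=k'\big)=P_t^{k,k'}\qquad\text{for all }t,k,k'.$$

No regularity is required of the selection. The map $t\mapsto P_t$ is a pointwise limit of step functions, so $\Pi:=\int_0^1P_t\,dt$ is well defined. The Big Match has a universal limit, because its hazard-rate strategies are exactly optimal.

### 2.5 Main results

**Theorem 2.2.** *Assume (C). There are constants $C,\beta>0$ with the following properties. Let $\theta$ be a nonincreasing evaluation, $k$ a state and $M$ a stage, and put $R:=\varepsilon(\theta)^\beta\|\theta\|_p$.*

*(i) One has $\big|v_\theta-v-\kappa\|\theta\|_p\big|\le CR$.*

*(ii) The strategies (2.1) are $CR$-optimal, and*
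$$\big|e^k_\theta(\sigma^\theta,\tau^\theta;M)-t_M\,(v^k_\theta-v^k)\big|\le CR .$$
*If $\theta$ is discounted, this inequality holds for every optimal pair.*

*(iii) For $u\in[1,2]$, let $\theta[u]$ be obtained by multiplying the weights before stage $M$ by $u$. For all but finitely many $u$, all optimal pairs for $(\theta[u],k)$ give the same value $e(u)$ to $e^k_\theta(\cdot,\cdot\,;M)$. With $\delta:=\varepsilon(\theta)^{\beta/2}$,*
$$\Big|\frac1\delta\int_1^{1+\delta}e(u)\,du-t_M\,(v^k_\theta-v^k)\Big|\le C\delta\,\|\theta\|_p .$$

Computing $\|\theta\|_p$ and $t_M$ for the two classical evaluations gives the following.

**Corollary 2.3.** *Assume (C). Then*
$$v_T=v+(1-s)^{s-1}c\,T^{-s}+o(T^{-s}).$$
*In the $\lambda$-discounted game, every optimal pair has earned, by the date $t$ of the usual clock, the excess payoff $\big(1-(1-t)^p\big)c^k\lambda^s+o(\lambda^s)$.*

For two states we can describe all optimal play, for arbitrary weights.

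**Theorem 2.4.** *Suppose that $n=2$ and $s<1$. Then (C) holds, $p$ is an integer, and the states can be labelled so that $c^1\ge0\ge c^2$. Put*
$$A:=\frac{s}{c^1-c^2}\begin{pmatrix}-c^1&c^1\\-c^2&c^2\end{pmatrix}.$$
*As $\varepsilon(\theta)\to0$, along evaluations that need not be monotone, the following hold uniformly over the optimal pairs $(\sigma,\tau)$ for $(\theta,k)$.*

*(i) $v_\theta=v+\kappa\|\theta\|_p+o(\|\theta\|_p)$.*

*(ii) $e^k_\theta(\sigma,\tau;M)=t_M(v^k_\theta-v^k)+o(\|\theta\|_p)$, uniformly in $M$.*

*(iii) The finite-dimensional laws of $(k_{\varphi_p(\theta,t)})_{t\in[0,1)}$ converge to those of the Markov process which starts at $k$ and has generators $A/(1-t)$.*

In particular, if one state is absorbing and play starts in the other, the probability of no absorption by date $t$ of the $p$-clock tends to $(1-t)^s$. The exponent $s$ is one of $\frac12,\frac23,\frac34,\dots$

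The next result concerns all finite stochastic games.

**Theorem 2.5.** *Suppose that optimal play has a universal limit $(P_t)$.*

*(i) If $\Pi$ is invertible, then the order $s$ is an integer or $\infty$.*

*(ii) Condition (C) does not hold.*

**Corollary 2.6.** *Suppose that the order is finite and not an integer. Then optimal play has no universal limit of the form $P_t=e^{-\ln(1-t)A}$ with $A$ a Markov generator. If all states but one are absorbing, then in any universal limit absorption has occurred at every date $t>0$.*

Indeed, in the first case $\Pi=(\mathrm{Id}-A)^{-1}$ would be invertible. In the second case $\det\Pi=\int_0^1P_t^{k,k}dt$, where $k$ is the nonabsorbing state, and $P^{k,k}_t$ is nonincreasing in $t$.

**Proposition 2.7.** *Every rational $p>1$ arises from a game satisfying (C). Every integer $p\ge2$ arises from an absorbing game with two states.*

### 2.6 Two examples

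A star marks an absorbing entry. Consider
$$\Gamma=\begin{pmatrix}1&0^*\\0&1\end{pmatrix},\qquad \Gamma'=\begin{pmatrix}1&0^*\\0^*&1^*\end{pmatrix}.$$
In both games Shapley's equation gives $v_\lambda=\sqrt\lambda/(1+\sqrt\lambda)$ in the nonabsorbing state.

The game $\Gamma$ satisfies (C) with $p=2$. The optimal discounted strategies play Top and Right with probability $v_\lambda$, so the transition matrices are critical. Under the hazard-rate strategies, the limit probability of no absorption by date $t$ is $1-t$. Under optimal play in the $T$-stage game it is $\sqrt{1-t}$, by Theorem 2.4. In a similar game, [14, Example 14] shows that strategies which are merely asymptotically optimal can produce any exponent.

The hazard-rate strategies also miss the second-order term of the value, which here is $v_T\sim\sqrt{2/T}$. Against the constant action Right, the hazard-rate strategy of Player 1 obtains a total payoff $G_T$ with
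$$G_T=\frac{\sqrt T}{1+\sqrt T}(1+G_{T-1}).$$
By induction $G_T\le\sqrt T$, so this strategy guarantees at most $1/\sqrt T$ per stage.

In the classical game $\Gamma'$ the limit value depends on the state. The total value $V_T=Tv_T$ satisfies $1/V_T=1/(1+V_{T-1})+1/T$, and induction gives $v_T\le1/\sqrt T$. Hence the constancy of $v$ cannot be dropped from Theorem 2.2.

## 3 Proofs

After three preliminary statements we treat two-state games, where the $p$-clock appears through a direct computation. We then prove Theorem 2.2, Theorem 2.5 and Proposition 2.7.

### 3.1 Preliminaries

We use the following standard facts on semialgebraic sets [3].

- A semialgebraic function of one variable is $C^1$ outside a finite set.
- In a semialgebraic family of such functions, the number of intervals of monotonicity is bounded.
- A semialgebraic correspondence with nonempty values has a semialgebraic selection.

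The map $\lambda\mapsto v_\lambda$ is semialgebraic and locally Lipschitz on $(0,1]$. By Shapley and Snow [11], the value of a matrix that depends affinely on a real parameter is continuous and piecewise rational, with finitely many pieces.

Values and optimal strategies extend by homogeneity to summable nonnegative weights. Let $U_m\in\mathbb R^n$ be the value of the game which starts at stage $m$ and has payoff $\sum_{l\ge m}\theta_lg_l$. Then
$$U_1=v_\theta,\qquad U_m=\Psi(\theta_m,U_{m+1}),\qquad U_m\to0 .$$

**Lemma 3.1.** *Under an optimal pair for $(\theta,k)$, the mixed actions used at stage $m$ are almost surely optimal in $B^{k_m}(\theta_m,U_{m+1})$. Consequently,*
$$\mathbb E\sum_{m<M}\theta_mg_m=U_1^k-\mathbb E\,U_M^{k_M}.$$

**Proof.** After a history of positive probability, the continuation strategies form a saddle point, since otherwise a player would gain by deviating after that history only. Player 1's continuation therefore guarantees $U_m^{k_m}$. Testing it against an action $j$ followed by optimal play shows that its first mixed action guarantees $U^{k_m}_m$ in $B^{k_m}(\theta_m,U_{m+1})$. The same argument applies to Player 2. The identity follows by summation. ∎

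**Lemma 3.2.** *Let $u\mapsto B(u)$ be a semialgebraic family of matrices on an interval. For all but finitely many $u$, every optimal pair $(x,y)$ of $B(u)$ satisfies*
$$(\operatorname{val}B)'(u)=x^\top B'(u)\,y .$$

**Proof.** The set of exceptional $u$ is semialgebraic. If it is infinite, it contains an interval on which $B$ is $C^1$ and on which there is a $C^1$ selection $(x(u),y(u))$ of optimal pairs violating the identity.

The function $u'\mapsto x(u')^\top B(u)y(u)$ is maximal at $u'=u$, so $x'(u)^\top B(u)y(u)=0$. Likewise $x(u)^\top B(u)y'(u)=0$. Differentiating $\operatorname{val}B=x^\top By$ now gives the identity, a contradiction. ∎

**Corollary 3.3.** *Fix $M$, and let the weights depend on a parameter $u$ in such a way that $\theta_1,\dots,\theta_{M-1}$ and $U_M$ are semialgebraic in $u$. For all but finitely many $u$, every optimal pair for $(\theta(u),k)$ satisfies*
$$\frac{d}{du}U_1^k=\mathbb E\Big[\sum_{m<M}\theta_m'(u)\,g_m+\big(U_M'(u)\big)^{k_M}\Big].$$

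**Proof.** The game stopped at stage $M$ with terminal payoff $U_M$ is a finite game with perfect recall and value $U_1^k$. Optimal strategies of the whole game restrict to optimal strategies of the stopped game. Apply Lemma 3.2 to its normal form. ∎

### 3.2 Games with two states

**Proof of Theorem 2.4.** Let $g^k$ be the reward matrix in state $k$, and let $q^k$ be the matrix of the probabilities of leaving $k$. Define
$$F_1(z):=\operatorname{val}(g^1-zq^1),\qquad F_2(z):=\operatorname{val}(g^2+zq^2),\qquad D:=F_1-F_2 .$$
The functions $F_1$, $-F_2$ and $D$ are continuous, nonincreasing and piecewise rational. For $\alpha>0$,
$$\Psi^k(\alpha,U)=U^k+\alpha F_k\big((U^1-U^2)/\alpha\big). \tag{3.1}$$

**Step 1: the discounted game.** For $\lambda<1$, put $z_\lambda:=(1-\lambda)(v^1_\lambda-v^2_\lambda)/\lambda$. By (3.1),
$$v_\lambda^k=F_k(z_\lambda),\qquad D(z_\lambda)=\frac{\lambda z_\lambda}{1-\lambda}.$$

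Suppose that $D(z_0)=0$ for some $z_0$. Monotonicity gives $z_\lambda(z_\lambda-z_0)\le0$, so $z_\lambda$ is bounded. Then $|F_k(z_\lambda)-F_k(z_0)|\le|D(z_\lambda)|=O(\lambda)$, which contradicts $s<1$. Hence $D$ has no zero. Exchanging the states replaces $D(z)$ by $-D(-z)$, so we may assume that $D>0$. It follows that $z_\lambda\to+\infty$.

On $[0,\infty)$ we have $F_2(0)\le F_2<F_1\le F_1(0)$. Thus each $F_k$ is a power series in $1/z$ near $+\infty$, with constant term $v^k$. If $v^1>v^2$, then $1/z_\lambda=O(\lambda)$, which again contradicts $s<1$. So $v^1=v^2$.

Subtracting a constant from $g$, assume that $v=0$. Then $F_1\ge0\ge F_2$, and therefore $|F_k|\le D$. There are an integer $d\ge1$ and numbers $a_1\ge0\ge a_2$, with $a:=a_1-a_2>0$, such that as $z\to+\infty$,
$$F_k(z)=(a_k+o(1))z^{-d},\qquad F_k'(z)=-(d\,a_k+o(1))z^{-d-1}. \tag{3.2}$$
Hence $z_\lambda\sim(a/\lambda)^{1/(d+1)}$, which gives
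$$s=\frac d{d+1},\qquad p=d+1,\qquad c^k=a_k\,a^{-s}.$$

**Step 2: the weighted values.** Put $\delta_m:=U^1_m-U^2_m$. Letting $\alpha\to0$ in (3.1) shows that $\Psi(0,U)=U$ when $U^1\ge U^2$. Since $D>0$, backward induction gives $\delta_m\ge0$ for finitely supported weights. By truncation this holds for all weights.

Stages of weight 0 thus leave $U_m$ unchanged, and we omit them from the sums below. For the other stages put $z_m:=\delta_{m+1}/\theta_m$. By (3.1),
$$U^k_m=\sum_{l\ge m}\theta_lF_k(z_l),\qquad \delta_m=\sum_{l\ge m}\theta_lD(z_l),\qquad \delta_m^p=\sum_{l\ge m}\theta_l^p\,\chi(z_l), \tag{3.3}$$
where $\chi(z):=(z+D(z))^p-z^p$. The function $\chi$ is continuous and positive on $[0,\infty)$, and tends to $pa$ at infinity. So $\delta_m$ lies between two fixed positive multiples of $\rho_m$.

Write $\varepsilon=\varepsilon(\theta)$, and let $L$ be the first stage with $\rho_{L+1}<\sqrt\varepsilon\,\rho_1$. For $l<L$, the number $z_l$ is at least a constant times $\varepsilon^{-1/2}$. Moreover $\rho_L\le\theta_L+\rho_{L+1}\le2\sqrt\varepsilon\,\rho_1$. The last identity of (3.3) therefore gives, uniformly in $m$,
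$$\delta_m^p=pa\,\rho_m^p+o(\rho_1^p). \tag{3.4}$$
Since $|F_k|\le D$ and $F_k/D\to a_k/a$, the first two identities give $U^k_m=(a_k/a)\delta_m+o(\rho_1)$. Consequently
$$U_m=\kappa\rho_m+o(\rho_1)\qquad\text{uniformly in }m. \tag{3.5}$$
This proves (i).

**Step 3: the state process.** Fix $\bar t<1$, and consider the stages with $t_{m+1}\le\bar t$. If $\theta_m>0$, then (3.4) gives
$$z_m^{-p}=(1+o(1))\,\frac{t_{m+1}-t_m}{pa\,(1-t_m)},$$
and $t_{m+1}-t_m\le\varepsilon^p$. In particular $z_m$ is uniformly large.

By Lemmas 3.1 and 3.2, after any history of positive probability, the probability of leaving the current state $k'$ is then exactly $|F_{k'}'(z_m)|$. If $\theta_m=0$, this probability is 0, because $U_m=U_{m+1}$ and $\delta_{m+1}>0$.

On these stages the state is therefore a Markov chain. By (3.2) its transition matrices are
$$\mathrm{Id}+\frac{t_{m+1}-t_m}{1-t_m}\,\big(A+o(1)\big),$$
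with a uniform error term. Their product between the dates $t\le t'\le\bar t$ converges uniformly to $\exp\big(\ln\frac{1-t}{1-t'}\,A\big)$. This proves (iii).

**Step 4: the payoff.** Since $Ac=-sc$, Step 3 gives $\mathbb E\,c^{k_M}=(1-t_M)^sc^k+o(1)$ when $t_M\le\bar t$. Now $\rho_M=(1-t_M)^{1/p}\rho_1$ and $s+1/p=1$. Lemma 3.1 and (3.5) then yield
$$e^k_\theta(\sigma,\tau;M)=U^k_1-\mathbb E\,U^{k_M}_M=t_M\,\kappa^k\rho_1+o(\rho_1).$$
When $t_M>\bar t$, the same formula holds with an additional error $O((1-\bar t)^{1/p}\rho_1)$, by (3.5). Letting $\bar t\to1$ proves (ii). ∎

### 3.3 Games with a constant limit value

Assume (C), and normalize the rewards so that $v=0$. All implicit constants depend only on the game.

The comparison of values below adapts an argument of Neyman (see [12, Theorem C.8]), in the form used by Ziliotto [15, 16]. The new point is to normalize by the $\ell^p$ norm instead of the total weight. Differentiating the discounted values along optimal strategies is an idea from [4].

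The $\ell^p$ norm of the $\lambda$-discounted evaluation is
$$N(\lambda):=\lambda\big(1-(1-\lambda)^p\big)^{-1/p}\sim p^{-1/p}\lambda^s .$$
Put $w(\lambda):=v_\lambda/N(\lambda)$ and $w(0):=\kappa$. Call a stochastic matrix $Q$ *$\lambda$-optimal* if, for each $k$, its $k$-th row is the transition induced by some optimal pair of $B^k(\lambda,(1-\lambda)v_\lambda)$.

**Lemma 3.4.** *There are $\eta\in(0,1/p)$ and a map $b:[0,1]\to\mathbb R^n$ with $b(0)=c$ such that, for all $\lambda,\lambda'\in[0,1]$,*
$$|w(\lambda)-w(\lambda')|+|b(\lambda)-b(\lambda')|\le C\,|\lambda^\eta-\lambda'^\eta|, \tag{3.6}$$
*and, for every $\lambda\in(0,1]$ and every $\lambda$-optimal $Q$,*
$$Q\,b(\lambda)=(1-\lambda)^{p-1}b(\lambda)+O(\lambda^{1+\eta}). \tag{3.7}$$

**Proof.** The vector $W(\lambda):=v_\lambda/\lambda$ satisfies $W=\Psi(1,(1-\lambda)W)$. By Lemma 3.2 there is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$ and every $\lambda$-optimal $Q$,
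$$W'=Q\big((1-\lambda)W'-W\big). \tag{3.8}$$
Choose $\lambda_0$ inside the interval on which the Puiseux expansion of $v_\lambda$ is valid. Set $b(\lambda):=-p\lambda^{2-s}W'(\lambda)$ on $(0,\lambda_0]$, and $b(\lambda):=b(\lambda_0)$ for larger $\lambda$. Since $p(1-s)=1$, we have $b(0^+)=c$.

The maps $w$, $b$ and $\lambda^{-s}v_\lambda$ are locally Lipschitz on $(0,1]$. Near 0 they are Puiseux series with nonnegative exponents. So their derivatives are $O(\lambda^{\eta-1})$ for every sufficiently small $\eta>0$. This gives (3.6), and also $\lambda^{-s}v_\lambda=b(\lambda)+O(\lambda^\eta)$.

Multiplying (3.8) by $-p\lambda^{2-s}$, we obtain
$$b=Q\big((1-\lambda)b+p\lambda\cdot\lambda^{-s}v_\lambda\big)=\big(1+(p-1)\lambda\big)Qb+O(\lambda^{1+\eta}).$$
This proves (3.7) for $\lambda\le\lambda_0$. For $\lambda>\lambda_0$, (3.7) holds because $b$ is bounded. ∎

Put $\beta:=p\eta<1$. For a nonincreasing $\theta$ we then have $R=\theta_1^\beta\rho_1^{1-\beta}$.

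**Lemma 3.5.** *For every nonincreasing $\theta$,*
$$\sup_m\rho_m\mu_m^\eta+\sum_m\rho_m\mu_m^{1+\eta}+\sum_m\rho_{m+1}\big|\mu_{m+1}^\eta-\mu_m^\eta\big|\le CR .$$

**Proof.** Only the stages with $\rho_m>0$ contribute. For these, put
$$h_m:=(\theta_m/\rho_m)^p=1-(1-\mu_m)^p\ge\mu_m .$$
Then $\mu_m^\eta\le(\theta_1/\rho_m)^\beta$, so the supremum is at most $R$. Since $\rho_m\mu_m=\rho_m-\rho_{m+1}$, the first sum is at most
$$\theta_1^\beta\int_0^{\rho_1}\rho^{-\beta}d\rho=\frac R{1-\beta}.$$

As $\theta$ is nonincreasing, $h_{m+1}\le h_m/(1-h_m)$ whenever $h_m<1$. The map $\mu\mapsto1-(1-\mu)^p$ is increasing, and is a smooth diffeomorphism near 0. Hence $\mu_{m+1}\le\mu_m(1+C\mu_m)$ when $\mu_m$ is small. After enlarging $C$ this holds for all $\mu_m$, because $\mu_{m+1}\le1$. Therefore $(\mu^\eta_{m+1}-\mu_m^\eta)_+\le C\mu_m^{1+\eta}$.

Using $|x|=2x_+-x$ and $\rho_{m+1}\le\rho_m$, we get
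$$\rho_{m+1}\big|\mu_{m+1}^\eta-\mu_m^\eta\big|\le2C\rho_m\mu_m^{1+\eta}+\rho_m\mu_m^\eta-\rho_{m+1}\mu_{m+1}^\eta .$$
Summing over $m$ bounds the second sum. ∎

**Proof of Theorem 2.2.**

**(i)** When $\rho_m>0$, the formula for $h_m$ says that $\theta_m/\mu_m=\rho_m/N(\mu_m)$. Multiplying Shapley's equation at $\lambda=\mu_m$ by this number gives
$$\rho_m\,w(\mu_m)=\Psi\big(\theta_m,\ \rho_{m+1}\,w(\mu_m)\big), \tag{3.9}$$
and $x_{\mu_m},y_{\mu_m}$ are optimal in the corresponding matrix games. When $\rho_m=0$, this is trivial.

Put $Z_m:=\rho_mw(\mu_m)$. By (3.6) and Lemma 3.5,
$$Z_m=\kappa\rho_m+O(R)\qquad\text{uniformly in }m. \tag{3.10}$$
By (3.6) and (3.9), for every strategy $\tau$,
$$\mathbb E^k_{\sigma^\theta,\tau}\big[\theta_mg_m+Z_{m+1}^{k_{m+1}}-Z_m^{k_m}\big]\ge-C\rho_{m+1}\big|\mu_{m+1}^\eta-\mu_m^\eta\big| .$$
The symmetric inequality holds for $\tau^\theta$ against every $\sigma$. Sum over $m$, and use Lemma 3.5 and $Z_m\to0$. We find that $\sigma^\theta$ guarantees $Z_1^k-O(R)$ and that $\tau^\theta$ guarantees $Z^k_1+O(R)$. With (3.10), this proves (i) and the $CR$-optimality in (ii).

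**(ii)** Under $(\sigma^\theta,\tau^\theta)$ both inequalities apply. Summing them over $m<M$ and using (3.10) gives
$$e^k_\theta(\sigma^\theta,\tau^\theta;M)=p^{1/p}\big(\rho_1c^k-\rho_M\,\mathbb E\,c^{k_M}\big)+O(R). \tag{3.11}$$

Put $f_m:=\rho_m\,\mathbb E\,b(\mu_m)^{k_m}$. By (3.6) and Lemma 3.5, $f_m=\rho_m\,\mathbb E\,c^{k_m}+O(R)$. By (3.6), (3.7) and the identity $\rho_{m+1}=(1-\mu_m)\rho_m$,
$$f_{m+1}=(1-\mu_m)^pf_m+O\Big(\rho_m\mu_m^{1+\eta}+\rho_{m+1}\big|\mu_{m+1}^\eta-\mu_m^\eta\big|\Big).$$
The factors $(1-\mu_m)^p$ lie in $[0,1]$, and their product over $m<M$ is $1-t_M$. Lemma 3.5 thus gives $f_M=(1-t_M)f_1+O(R)$, that is,
$$\rho_M\,\mathbb E\,c^{k_M}=(1-t_M)\rho_1c^k+O(R).$$
Substituting in (3.11) and using (i) proves the inequality in (ii).

This argument used only that the mixed actions at stage $m$ are almost surely optimal in $B^{k_m}(\mu_m,(1-\mu_m)v_{\mu_m})$. For a discounted evaluation, every optimal pair has this property by Lemma 3.1.

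**(iii)** Let $V(u)$ be the value for the weights $\theta[u]$ and the initial state $k$. It is Lipschitz in $u$. By Corollary 3.3, for all but finitely many $u$, every optimal pair satisfies $e^k_\theta(\sigma,\tau;M)=V'(u)$.

The weights $\theta[u]$ are nonincreasing, and the estimate (i) is homogeneous in the weights. Hence
$$V(u)=\kappa^k\rho_1\big(u^pt_M+1-t_M\big)^{1/p}+O(R).$$
Since $R=\delta^2\rho_1$, it follows that $V(1+\delta)-V(1)=\delta\,t_M\kappa^k\rho_1+O(\delta^2\rho_1)$. Divide by $\delta$ and use (i). ∎

### 3.4 Universal limits

**Proof of Theorem 2.5 (i).** Here the game is arbitrary. We will cut the discounted evaluation at date $t$, spread the remaining weight very thinly, and differentiate the value with respect to $t$.

**Step 1: an integer exponent.** Put $\phi(\alpha):=\Psi(\alpha,(1-\alpha)v)$. Passing to the limit in Shapley's equation gives $\phi(0)=v$. If $\phi$ is constant near 0, then $v$ solves Shapley's equation for small $\lambda$, and $s=\infty$. Otherwise, since $\phi$ is bounded and rational to the right of 0, there are an integer $r\ge0$ and a vector $\xi\ne0$ such that
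$$\phi'(\alpha)=\alpha^r\xi+O(\alpha^{r+1}).$$

For each small $\lambda$, choose $\nu\in(0,\lambda^2)$ with $|v_\nu-v|\le\lambda^{r+2}$, and put $\psi(\alpha):=\Psi(\alpha,(1-\alpha)v_\nu)$. Each coordinate of $\psi-\phi$ is bounded in absolute value by $\lambda^{r+2}$, and has a number of intervals of monotonicity which is bounded independently of $\lambda$. Hence
$$\int_0^\lambda|\psi'(\alpha)-\alpha^r\xi|\,d\alpha=O(\lambda^{r+2}). \tag{3.12}$$

**Step 2: a path of evaluations.** For an integer $j\ge0$ and $\alpha\in[\nu,\lambda]$, define $\theta(j,\alpha)$ as follows:

- its first $j$ weights are those of the $\lambda$-discounted evaluation;
- its next weight is $\alpha(1-\lambda)^j$;
- the remaining mass is spread geometrically, with ratio $1-\nu$.

This evaluation is nonincreasing, and $\|\theta(j,\alpha)\|\le\lambda$. Its continuation value at stage $j+1$ is $(1-\lambda)^j\psi(\alpha)$.

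Let $P(j,\alpha)$ be the matrix whose $k$-th row is the law of $k_{j+1}$ under the pair selected for $(\theta(j,\alpha),k)$. By Corollary 3.3, for all but finitely many $\alpha$,
$$\frac{d}{d\alpha}v_{\theta(j,\alpha)}=(1-\lambda)^jP(j,\alpha)\,\psi'(\alpha).$$
In particular, the right-hand side is measurable in $\alpha$.

The evaluation $\theta(0,\nu)$ is $\nu$-discounted, and $\theta(j,\lambda)=\theta(j+1,\nu)$. As $j\to\infty$, $\theta(j,\lambda)$ converges in $\ell^1$ to the $\lambda$-discounted evaluation. Therefore
$$v_\lambda-v_\nu=\sum_{j\ge0}\int_\nu^\lambda(1-\lambda)^jP(j,\alpha)\,\psi'(\alpha)\,d\alpha .$$

**Step 3: passing to the limit.** The formula $t=1-(1-\lambda)^j(1-\alpha)$ defines a bijection between the pairs $(j,\alpha)$ with $\alpha\in(0,\lambda]$ and the dates $t\in(0,1)$. The set $S_\lambda$ of dates with $\alpha\ge\nu$ has measure $1-\nu/\lambda$, which tends to 1. Viewing $j$ and $\alpha$ as functions of $t$, we get
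$$\lambda^{-r}(v_\lambda-v_\nu)=\int_{S_\lambda}P(j,\alpha)\,\lambda^{-r}\psi'(\alpha)\,dt .$$

The distance between the integrand and $(\alpha/\lambda)^rP_t\,\xi$ is at most
$$\big|\lambda^{-r}\psi'(\alpha)-(\alpha/\lambda)^r\xi\big|+\big|(P(j,\alpha)-P_t)\,\xi\big| .$$
By (3.12), the first term has integral $O(\lambda)$ with respect to $t$. The second term is bounded. It tends to 0 for each fixed $t$ by Definition 2.1, because $\varphi_1(\theta(j,\alpha),t)=j+1$. Applying dominated convergence to the excess of the distance over the first term, we obtain
$$\lambda^{-r}(v_\lambda-v)=\int_0^1(\alpha/\lambda)^rP_t\,\xi\,dt+o(1).$$

The function $t\mapsto(\alpha/\lambda)^r$ is bounded by 1. It has mean $1/(r+1)$ on each interval where $j$ is constant, and these intervals have length at most $\lambda$. So it converges weak-* in $L^\infty$ to $1/(r+1)$, and
$$v_\lambda-v=\frac{\lambda^r}{r+1}\,\Pi\xi+o(\lambda^r).$$
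If $\Pi$ is invertible, then $\Pi\xi\ne0$, and so $s=r$ is an integer. ∎

**Proof of Theorem 2.5 (ii).** Suppose that (C) holds, with $v=0$. Let $M$ be the stage played at date $1/2$ of the usual clock in the $\lambda$-discounted game. For $u\in[\frac12,1]$, keep the first $M$ weights of that evaluation, and spread the remaining mass geometrically with ratio $1-u\lambda$. The resulting evaluation is nonincreasing, has largest weight $\lambda$, and still plays stage $M$ at date $1/2$.

Its continuation value $U_M(u)=\Psi(\theta_M,(1-\lambda)^Mv_{u\lambda})$ is semialgebraic in $u$. Since $\Psi$ is nonexpansive in its second argument, $|U_M'(u)|=O(\lambda^s)$. Corollary 3.3 and Definition 2.1 give
$$U_1'(u)=P_{1/2}\,U_M'(u)+o(\lambda^s),$$
uniformly in $u$ outside a finite set. Thus $U_1(u)-P_{1/2}U_M(u)$ varies by $o(\lambda^s)$ on $[\frac12,1]$.

Put $\zeta:=u^s/2$. As $\lambda\to0$,
$$\rho_M/N(\lambda)\to\zeta,\qquad \rho_1/N(\lambda)\to(1-2^{-p}+\zeta^p)^{1/p}.$$
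Apply Theorem 2.2 (i) to the evaluation and to its tail from stage $M$. It follows that
$$(1-2^{-p}+\zeta^p)^{1/p}\,\kappa-\zeta\,P_{1/2}\,\kappa$$
is constant for $\zeta$ in an interval. This is impossible, because $\kappa\ne0$ and the first coefficient is strictly convex in $\zeta$. ∎

### 3.5 The possible exponents

**Proof of Proposition 2.7.** The construction is in the spirit of the Purgatory games of [5]. For $r\ge2$, let $H_r(a,b)$ be the $r\times r$ matrix with $a$ on the diagonal, $-b$ on the superdiagonal, and 0 elsewhere.

For $a>0$ and $b\ge0$, the inverse of $H_r(a,b)$ is nonnegative. Its value is therefore the reciprocal of the sum of the entries of the inverse:
$$\operatorname{val}H_r(a,b)=\Big(\sum_{i=0}^{r-1}(r-i)\,b^ia^{-i-1}\Big)^{-1}. \tag{3.13}$$
The value is nonincreasing in $b$. So it is positive for all real $b$ when $a>0$. It is nonpositive when $a\le0$, as the first column shows.

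Write $p=1+d/L$ with integers $d,L\ge1$. The states are $0,1,\dots,L$.

- State 1 is absorbing, with reward 0.
- In state 0 each player has $d+1$ actions. The reward is 1 on the diagonal and 0 elsewhere. The superdiagonal entries lead to state $L$.
- In a state $r\ge2$ each player has $r$ actions, and the reward is $-1$. The diagonal entries lead to state 0, and the superdiagonal entries lead to state $r-1$.

All other entries leave the state unchanged. Actions can be duplicated to make the action sets independent of the state.

For $\lambda<1$, put $\delta_r:=(1-\lambda)(v^0_\lambda-v_\lambda^r)/\lambda$. Shapley's equation reads $v^1_\lambda=0$ and
$$v^0_\lambda=\operatorname{val}H_{d+1}(1,\delta_L),\qquad 1+v^r_\lambda=\operatorname{val}H_r(\delta_r,\ \delta_{r-1}-\delta_r)\quad(r\ge2).$$
Thus $v^0_\lambda>0$. For $r\ge2$, Player 1 can reach state 0 with positive probability, so $v^r_\lambda>-1$. It follows that every $\delta_r$ is positive.

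We claim that $\delta_L\to\infty$ as $\lambda\to0$. Suppose that $\delta_r$ is bounded along a sequence $\lambda\to0$, for some $r\ge2$. Then $v^r_\lambda\ge-o(1)$, and (3.13) forces $\delta_{r-1}$ to be bounded too. So if $\delta_L$ were bounded along a sequence, $\delta_1$ would be bounded, and $v^0_\lambda$ would tend to 0 along it. This contradicts the equation for $v^0_\lambda$, and proves the claim. In particular $v^0_\lambda\sim\delta_L^{-d}\to0$.

If $r\ge2$ and $\delta_r\to\infty$, then the bound $1+v^r_\lambda\le2$ forces $\delta_{r-1}/\delta_r\to\infty$. By downward induction, $0<\delta_r\le\delta_1$ for all $r$ when $\lambda$ is small. Hence $0\le v^r_\lambda\le v^0_\lambda$, and $v=0$.

Now (3.13) gives $\delta_r^r\sim\delta_{r-1}^{r-1}$ for $r\ge2$. Thus $\delta_L^L\sim\delta_1\sim v^0_\lambda/\lambda$, and therefore $v^0_\lambda\sim(\lambda/v_\lambda^0)^{d/L}$. In other words,
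$$v_\lambda^0\sim\lambda^{1-1/p}.$$
The game satisfies (C) with exponent $p$. For $L=1$ it is an absorbing game with two states. ∎
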